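# Selecting a Reward Is No Harder Than Checking One: The Sample Complexity of Convex Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm for *inverse reinforcement learning* (IRL) returns one reward, chosen from a class by a criterion such as maximum margin. The minimax theory of IRL studies the whole *feasible reward set* instead. Estimating that set takes $\widetilde\Theta(H^3S^2A/\epsilon^2)$ calls to a generative model, for $S$ states, $A$ actions, horizon $H$ and accuracy $\epsilon$. We determine the cost of selection. We first characterize the stagewise convex classes whose feasible set is learnable: below dimension $S$, the set either ignores the dynamics or cannot be learned at all. We then prove that, for every convex class and every convex criterion, a reward can be selected with $\widetilde O(H^3SA/\epsilon^2)$ samples. This rate is optimal even for the multiples of a single reward. Our algorithm also adapts to unknown suboptimality gaps $\Delta$: with $\widetilde O(N)$ samples, it competes with every feasible reward satisfying $\sum H^2/(\Delta+\epsilon)^2\le N$. The extra factor $S$ is unavoidable if the selection rule is revealed after sampling, or if convexity is dropped.

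## 1 Introduction

*Inverse reinforcement learning* looks for a reward under which an observed expert is optimal (Ng and Russell, 2000). Many rewards have this property. IRL methods therefore restrict the reward to a class, such as the span of some features, and optimize a criterion over what remains.

Metelli et al. (2021) and Lindner et al. (2022) proposed to estimate all the feasible rewards and to leave the choice for later. Metelli, Lazzati and Restelli (2023) proved that this costs $\widetilde\Theta(H^3S^2A/\epsilon^2)$ samples with a generative model, which is quadratic in $S$. They also found restricted classes whose feasible set is discontinuous in the dynamics. Their work leaves four questions:

1. Which classes are well behaved?
2. Does continuity survive when only trajectories are available?
3. What can be guaranteed for the reward chosen by a given criterion?
4. What replaces the suboptimality gaps when no reward is given?

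**Contributions.** We answer the first question for stagewise convex classes, and the second negatively for the distance they proposed. Our main theorem addresses the last two.

- We characterize the classes with a learnable feasible set. No class of dimension below $S$ qualifies, unless it makes the dynamics irrelevant (Section 3).
- We formulate a PAC requirement for reward selection. It allows any class, as well as criteria that depend on the unknown dynamics (Section 4).
- We prove a gap-dependent lower bound, and show that postponed or non-convex selection is as hard as estimating the whole set (Section 5).
- We give one algorithm for all convex selection rules. It is minimax optimal up to logarithms and adapts to the gaps of the rewards it competes with (Section 6).

| Task | Worst-case number of samples |
|---|---|
| Whole feasible set (Metelli et al., 2023) | $\widetilde\Theta(H^3S^2A/\epsilon^2)$ |
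| Feasible set of a non-myopic class of dimension below $S$ | not learnable |
| Selection among the multiples of one reward | $\widetilde\Theta(H^3SA/\epsilon^2)$ |
| **Selection by any convex rule** | $\widetilde\Theta(H^3SA/\epsilon^2)$ |
| Convex rule revealed after sampling, or non-convex rule | $\widetilde\Theta(H^3S^2A/\epsilon^2)$ |

Appendix A contains all the proofs.

## 2 Preliminaries

**Markov Decision Processes without Reward.** There are $S$ states, $A\ge2$ actions and $H\ge2$ stages. Let $\mathcal Z$ be the set of triples $z=(s,a,h)$, and let $p_z$ be the law of the next state. For $V=(V_h)_{h\le H}$, set $V_{H+1}=0$ and $p_zV=\sum_{s'}p_z(s')V_{h+1}(s')$. A reward is a function $r:\mathcal Z\to\mathbb R$, also written $r_h(s,a)$.

**Inverse Reinforcement Learning.** Let $\pi^E$ be the expert's policy and $\mathcal E=\{(s,a,h):\pi^E_h(a|s)>0\}$ its support. Its value function $V^E(r)$ and its advantage
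$$A^E(z;r)=r(z)+p_zV^E(r)-V^E_h(s;r)$$
are linear in $r$. The feasible reward set is
$$\mathcal R=\{r\in[-1,1]^{\mathcal Z}: A^E(z;r)\le0\text{ for all }z\}.$$
The advantage of a feasible reward vanishes on $\mathcal E$. Distances between rewards are in the sup norm, and $\mathcal H$ is the induced Hausdorff distance.

**Generative Model.** An algorithm repeatedly chooses a triple $z$ and receives a sample from $p_z$. It draws $\tau_z$ samples at $z$ and $\tau$ in total. We take the expert to be known. If its positive probabilities are at least $\pi_{\min}$, then $\widetilde O(SH/\pi_{\min})$ queries reveal $\mathcal E$, which is all that our main theorem uses. The notation $\widetilde O$ hides factors polylogarithmic in all parameters, including the inverse failure probability.

## 3 Learnability of Restricted Feasible Sets

This section shows why selection cannot, in general, go through an estimate of the restricted feasible set.

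Let $\mathcal F\subseteq[-1,1]^{\mathcal S\times\mathcal A}$ be convex and contain $0$. Define
$$\mathcal R_{\mathcal F}=\{r\in\mathcal R:r_h\in\mathcal F\text{ for all }h\}.$$
This covers state-only rewards and linear features with stage-dependent weights. We call $\mathcal F$:

- *myopic* if $\max_af(s,a)$ is constant in $s$ for every $f\in\mathcal F$;
- *universal* if, for every map $\alpha:\mathcal S\to\mathcal A$, some $f\in\mathcal F$ satisfies $f(s,\alpha(s))>f(s,a)$ for all $s$ and all $a\ne\alpha(s)$;
- *learnable* if, for every deterministic expert and all $\epsilon,\delta>0$, some algorithm achieves the following on every transition model. With probability at least $1-\delta$, it stops and returns a set within Hausdorff distance $\epsilon$ of $\mathcal R_{\mathcal F}$.

**Theorem 3.1 (Learnable Classes).** *The class $\mathcal F$ is learnable if and only if it is myopic or universal. If it is myopic, $\mathcal R_{\mathcal F}$ does not depend on $p$. If it is universal, $\mathcal R_{\mathcal F}$ is Lipschitz in $p$ and $\dim\operatorname{span}\mathcal F\ge S$.*

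So the state-only counterexample of Metelli et al. (2023) is typical. With fewer features than states, the feasible set can be learned only when there is nothing to learn.

A second obstruction arises in the forward model, where the learner sees only trajectories from a fixed initial state. For this model, Metelli et al. (2023) suggest the distance
$$d^{\mathrm F}(r,r')=\max_{\pi,h}\mathbb E_\pi|r_h(s_h,a_h)-r'_h(s_h,a_h)|.$$

**Proposition 3.2 (Forward Model).** *Let $S\ge4$ and $H\ge3$. There are two IRL problems with the same expert, and the same trajectory law under every policy, whose feasible sets $\mathcal R$ are at Hausdorff distance at least $1/2$ under $d^{\mathrm F}$.*

## 4 PAC Framework for Reward Selection

### 4.1 Selection Rules

Criteria such as the margin depend on the unknown dynamics. We accommodate them by attaching a claimed value function and claimed margins to the reward.

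An *explanation* is a triple $x=(r,V,\beta)$ with $\|r\|_\infty\le1$, $\|V\|_\infty\le H$, $\beta\in[0,2H]^{\mathcal Z}$ and $\beta=0$ on $\mathcal E$. It is *$\epsilon$-valid* if some reward $r'$ satisfies
$$\|r'-r\|_\infty\le\epsilon,\qquad V^E(r')=V,\qquad A^E(\cdot\,;r')\le-\beta .$$
In that case $r'/(1+\epsilon)\in\mathcal R$, so $r$ is within $2\epsilon$ of $\mathcal R$. An explanation is *valid* if it is $0$-valid.

A *selection rule* consists of a set $\mathcal C$ of explanations and a criterion $c:\mathcal C\to[0,1]$ to be minimized. It is *convex* if $\mathcal C$ is compact and convex and $c$ is continuous and convex. It is *plain* if it depends on $r$ alone, and we then regard $\mathcal C$ as a set of rewards.

The following criteria are convex after rescaling:

- the penalized margin $\lambda\|r\|_1-\sum_{s,h}\min_{a\ne\pi^E_h(s)}\beta(s,a,h)$ of Ng and Russell (2000);
- the norm of $r$ subject to prescribed margins, in the spirit of Ratliff et al. (2006);
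- the distance from a prior reward (Ahuja and Orlin, 2001).

Each can be combined with state-only, time-homogeneous or feature-based rewards.

### 4.2 PAC Requirement

Fix a tolerance $\zeta\in(0,1/2]$ for the criterion. It enters our upper bounds only through logarithms, so the scaling of $c$ is immaterial.

**Definition 4.1.** An algorithm is *$(\epsilon,\delta)$-PAC* for $(\mathcal C,c)$ if the following holds on every model for which $\mathcal C$ contains a valid explanation. With probability at least $1-\delta$, it returns an $\epsilon$-valid $\widehat x\in\mathcal C$ such that
$$c(\widehat x)\le\inf\{c(x):x\in\mathcal C\text{ valid}\}+\zeta .$$
For a plain rule we require less: the algorithm returns only a reward $\widehat r\in\mathcal C$, which must satisfy the same inequality and be within $2\epsilon$ of $\mathcal R$.

The output lies exactly in $\mathcal C$ and close to $\mathcal R$. One cannot also require it to be close to $\mathcal C\cap\mathcal R$ (Remark A.1).

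A Hausdorff estimate solves every plain problem. If $\mathcal H(\mathcal R,\widehat{\mathcal R})\le\epsilon$, it suffices to minimize $c$, up to $\zeta$, over the rewards of $\mathcal C$ within $\epsilon$ of $\widehat{\mathcal R}$. Uniform sampling provides such an estimate with $\widetilde O(H^3S^2A/\epsilon^2)$ samples (Metelli et al., 2023). This is the rate to beat.

### 4.3 Problem-Dependent Complexity

For a valid explanation $x=(r,V,\beta)$, define its *gaps* and its *checking cost* by
$$\Delta(z)=-A^E(z;r)-\beta(z)\ge0,\qquad \Gamma_\epsilon(x)=\sum_{z\in\mathcal Z}\frac{H^2}{(\Delta(z)+\epsilon)^2}\le\frac{H^3SA}{\epsilon^2}.$$
For plain rules we take $\beta=0$, which gives the usual suboptimality gaps. If $x$ were handed to us, Hoeffding's inequality would confirm its $\epsilon$-validity with $\widetilde O(\Gamma_\epsilon(x))$ samples. We will show that the same number suffices to *find* an equally good explanation.

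## 5 Lower Bounds

### 5.1 Main Result

**Theorem 5.1 (Lower Bounds for Selection).** *Let $S\ge4$, $\epsilon\le1/128$ and $\delta\le1/16$, and let the expert always play the same action.*

*(a) Checking. There is a set $\mathcal I$ of at least $SAH/12$ non-expert triples with the following property. For every profile in $[0,1/8]^{\mathcal I}$, there are a model, a feasible reward $r^0$ whose gaps $\Delta$ equal that profile on $\mathcal I$, and a plain convex rule on $\{tr^0:0\le t\le1\}$, such that every $(\epsilon,\delta)$-PAC algorithm satisfies*
$$\mathbb E[\tau]=\Omega\Big(\log\frac1\delta\,\sum_{z\notin\mathcal E}\frac{H^2}{(\Delta(z)+\epsilon)^2}\Big)$$
*on that model. The zero profile gives $\Omega(H^3SA\log(1/\delta)/\epsilon^2)$.*

*Suppose also that $S\ge C\log(AH)$, where $C$ is a large universal constant. Then $\mathbb E[\tau]=\Omega(H^3S^2A/\epsilon^2)$ on some instance in each of the following cases.*

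*(b) Postponed selection. The algorithm is told the rule only after it has stopped sampling, and is $(\epsilon,\delta)$-PAC for every plain convex rule.*

*(c) Non-convex selection. The algorithm is told the rule in advance, and is $(\epsilon,\delta)$-PAC for every plain rule with a finite class.*

The sum in (a) is $\Gamma_\epsilon$ without the expert's own terms, which total $H^3S/\epsilon^2$. Parts (b) and (c) allow adaptive sampling. By Section 4.2, they are tight up to logarithms for plain rules.

### 5.2 Sketch of the Proof

Each hard triple moves to a set of absorbing states, with probabilities tilted by order $\epsilon/H$. For (a), one hidden tilt can invalidate $r^0$, so every triple must be inspected. For (b), each triple hides $\Theta(S)$ signs, and the rule may later ask about any of them. For (c), the class contains an exponentially long random list of sign vectors. Deciding whether a triple's vector is on the list takes as many samples, up to constants, as learning the vector.

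## 6 Algorithm

### 6.1 Main Result

**Theorem 6.1 (Convex Selection).** *Let $(\mathcal C,c)$ be a convex rule and $\epsilon\in(0,1]$. For every budget $N\ge1$, there is an algorithm that draws $\widetilde O(N)$ samples in expectation and satisfies the following with probability at least $1-\delta$.*

1. *Any explanation it returns belongs to $\mathcal C$ and is $\epsilon$-valid.*
2. *If $\mathcal C$ contains a valid $x$ with $\Gamma_\epsilon(x)\le N$, it returns an explanation $\widehat x$, and $c(\widehat x)\le c(x)+\zeta$ for every such $x$.*

*In particular, every convex rule has an $(\epsilon,\delta)$-PAC algorithm with*
$$\mathbb E[\tau]=\widetilde O\Big(\frac{H^3SA}{\epsilon^2}\Big).$$
*If $c$ is constant, there is an $(\epsilon,\delta)$-PAC algorithm with $\mathbb E[\tau]=\widetilde O(\Gamma^*)$, where $\Gamma^*=\min\{\Gamma_\epsilon(x):x\in\mathcal C\text{ valid}\}$ need not be known.*

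For selection, then, the gaps that matter are those of the acceptable reward that is cheapest to check.

With features, we can also obtain exact feasibility, or remove the dependence on $S$.

**Theorem 6.2 (Linear Rewards, Arbitrary Dynamics).** *Let the expert be deterministic, and let $r_\theta(z)=\langle\theta,\phi(z)\rangle$ with $\|\phi(z)\|_2\le1$. Let $\Theta\subset\mathbb R^d$ be compact and convex, with $\|\theta\|_2^2\le d$ and $\|r_\theta\|_\infty\le1$ on $\Theta$. Let $c:\Theta\to[0,1]$ be continuous and convex. Each guarantee below holds with probability at least $1-\delta$.*

*(a) Let $\epsilon\in[0,1]$. With $\widetilde O(N)$ expected samples, an algorithm returns either nothing or a $\widehat\theta\in\Theta$ with $A^E(\cdot\,;r_{\widehat\theta})\le\epsilon$. It returns one with $c(\widehat\theta)\le c(\theta)+\zeta$ whenever $\theta\in\Theta$, $r_\theta$ is feasible, and its gaps satisfy*
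$$\sum_{z\notin\mathcal E}\frac{H^3}{(\Delta(z)+\epsilon)^2}+\max_{z\notin\mathcal E}\frac{H^3d}{(\Delta(z)+\epsilon)^2}\le N .$$

*(b) Let $\epsilon,\rho\in(0,1]$, let $\nu$ be a given distribution on $\mathcal Z$, and suppose some $r_\theta$ with $\theta\in\Theta$ is feasible. With $\widetilde O(H^3d/(\rho\epsilon^2))$ expected samples, independently of $S$ and $A$, an algorithm returns $\widehat\theta\in\Theta$ such that*
$$\nu\{z:A^E(z;r_{\widehat\theta})>\epsilon\}\le\rho,\qquad c(\widehat\theta)\le\min_{\theta:\,r_\theta\in\mathcal R}c(\theta)+\zeta .$$

Both theorems follow from a result about sampled constraints. Let $\mathcal X$ be a compact convex subset of a Euclidean space. Let $v$ be a linear map with $\|v(x)\|_2^2\le D$ on $\mathcal X$, where $D\ge1$. For $i=1,\dots,m$, let
$$g_i(x)=\mathbb E[\widehat g_i(x)],\qquad \widehat g_i(x)=b_i(x)+\langle\xi_i,v(x)\rangle\in[-1,1].$$
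The function $b_i$ is known, continuous and convex. The random vector $\xi_i$ satisfies $\|\xi_i\|_2\le1$ and has an unknown law, from which we can draw. Define
$$\operatorname{cost}(x)=\sum_i g_i(x)^{-2}+D\max_i g_i(x)^{-2}$$
if $g_i(x)<0$ for all $i$, and $\operatorname{cost}(x)=\infty$ otherwise.

**Theorem 6.3 (Sampled Convex Constraints).** *Let $c:\mathcal X\to[0,1]$ be continuous and convex. For every $N$, an algorithm makes $\widetilde O(N)$ draws in expectation and satisfies the following with probability at least $1-\delta$. Any point $\widehat x\in\mathcal X$ it returns has $g_i(\widehat x)\le0$ for all $i$. If some $x$ has $\operatorname{cost}(x)\le N$, it returns a point, and $c(\widehat x)\le c(x)+\zeta$ for every such $x$.*

The algorithm bisects on the value of $c$ and runs Algorithm 1 on sublevel sets. Since every cost is at least $m+D$, we assume $N\ge m+D$. Let $\gamma$ be the largest power of two not exceeding $\sqrt{D/N}$, and let $J=\lceil\log_{3/2}(1/\gamma)\rceil$. Let $\Lambda$ be the least positive integer with $\Lambda\ge128\log(128mJ^3\Lambda N/\delta)$. Set
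$$B=32J\Lambda N,\qquad T=\lceil16J^2\Lambda^2N\rceil,\qquad\eta=\frac\gamma B\sqrt{\frac DT}.$$

> **Algorithm 1: Refine-Search**
>
> Set the *tolerance* $y_i=1$ for every $i$.
>
> For each epoch $j=1,\dots,J$, reset every *weight* to $w_i=1/(Jy_i^2)$. Then, for $t=1,\dots,T$:
>
> 1. If $\Phi:=\sum_i(w_i+y_i^{-2})>B$, abort.
> 2. Put $\lambda_{t,i}=w_i/y_i$. With sums over the current epoch, choose
> $$x_t\in\arg\min_{x\in\mathcal X}\ \sum_{l\le t}\sum_i\lambda_{l,i}b_i(x)+\sum_{l<t}\langle G_l,v(x)\rangle+\frac{\|v(x)\|_2^2}{2\eta}.$$
> 3. Draw $I$ with probabilities proportional to $\lambda_t$. Draw a fresh $\xi_I$ and put $G_t=\|\lambda_t\|_1\xi_I$.
> 4. For each $i$, with probability $\Lambda/(Ty_i^2)$, draw a fresh $\xi_i$ and multiply $w_i$ by $1+y_i(\widehat g_i(x_t)+y_i)/8$.
> 5. For each $i$ with $w_i\ge8y_i^{-2}$ and $y_i>\gamma$, halve $y_i$ and then reset $w_i=1/(Jy_i^2)$.
>
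> Let $\bar x_j$ be the mean of the points of epoch $j$. Return the average of $\bar x_1,\dots,\bar x_J$ with weights proportional to $(3/2)^j$.

Each round solves one convex program with known data. The algorithm never builds a transition model or solves an MDP.

### 6.2 Sketch of the Proof

A uniform estimate pays for the dimension once per constraint. Algorithm 1 pays for it once overall. Step 3 learns in which direction to move, and Step 4 monitors only one number per constraint.

The difficulty is that the right monitoring precision depends on the gaps of an unknown solution $x^*$. We therefore make each constraint pay for its own precision. Its weight grows when the iterates fail to leave slack $y_i$, and a large weight is exchanged for a halving of $y_i$. Against $x^*$, only constraints with $y_i>|g_i(x^*)|$ contribute positive drift, and their weights total at most $8\operatorname{cost}(x^*)$. This bounds the total precision ever purchased.

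A coarse tolerance can hide violations much larger than the final tolerance. The geometric weights on the epochs make these violations telescope.

## 7 Related Works

**Estimating the Feasible Reward Set.** The closest work is Metelli et al. (2023). We use its setting and its rescaling by $1+\epsilon$. Our hard instances adapt its tilted transitions, which follow Jin et al. (2020). The bounds of Metelli et al. (2021) and Lindner et al. (2022) are linear in $S$, but concern reference rewards fixed in advance. Those of Zhao et al. (2024) carry a multiplicative metric entropy, which can be of order $S$.

Lazzati et al. (2024) prove a rate quadratic in $S$ for classifying all rewards from trajectories. They also learn the feasible set of a known expert when the dynamics are linear in the reward features. Theorem 3.1 shows that some such assumption on the dynamics is needed in the sup norm. Its proof follows the classical link between strict feasibility and stability (Robinson, 1975). Recent work treats feasible sets in games (Barbara et al., 2026) and for suboptimal demonstrators (Kim et al., 2026).

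**Selecting One Reward.** Existing analyses concern particular formulations. Examples are strictly separable state-only rewards (Komanduru and Honorio, 2019), primal–dual learning from demonstrations (Kamoutsi et al., 2021), and empirical risk minimization over linear rewards (Schlaginhaufen and Kamgarpour, 2026).

**Sampled Constraints.** Playing a sampled no-regret learner against multiplicative weights is an established technique (Clarkson et al., 2012; Jin and Sidford, 2020). Our weight update has the form used by Cesa-Bianchi et al. (2007). Haghtalab et al. (2022) obtain worst-case rates additive in the dimension and the number of distributions. Once selection is written as in Section 4, methods of this kind should also yield the worst-case part of Theorem 6.1.

The adaptation to the slacks of an unknown solution in Theorem 6.3 is, to our knowledge, new. Sums of inverse squared gaps are familiar from testing fixed means (Locatelli et al., 2016). Nguyen et al. (2025) improve on minimax rates under a gap condition imposed at every point of the domain. Theorem 5.1(c) parallels the lower bound for proper multi-distribution learning of Zhang et al. (2024), and its proof is a soft-covering argument in the style of Wyner (1975).

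## 8 Conclusions and Open Questions

With a generative model, convex IRL needs a number of samples linear in $S$, the same order as checking one candidate reward. This holds even for classes whose feasible set cannot be learned. The additional factor $S$ in set estimation is the price of postponing the choice or of giving up convexity.

**Instance Optimality.** Our lower bound covers every gap profile in a range, on a specific family of models. It does not hold at every model, since $\Gamma_\epsilon$ ignores variances. For non-constant criteria, our gap-dependent guarantee is for a given budget. We have not optimized the logarithmic factors.

**Forward Model.** Proposition 3.2 rules out estimating $\mathcal R$ from trajectories. We do not treat selection in that model.

## Appendix A: Proofs

### A.1 Proofs of Section 3

**Proof of Theorem 3.1.**

**Step 1: Myopic Classes.** Suppose $V^E_{h+1}(r)$ is constant across states. The constraints of stage $h$ then say exactly that the expert maximizes $r_h(s,\cdot)$ in every state. If they hold, $V^E_h(r)$ is also constant, because $\mathcal F$ is myopic. By backward induction, $\mathcal R_{\mathcal F}$ consists of the rewards for which the expert is greedy at every stage. This set does not depend on $p$.

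**Step 2: Universal Classes.** Fix two actions $a,a'$. The image of $\operatorname{span}\mathcal F$ under $f\mapsto(f(s,a)-f(s,a'))_s$ meets every open orthant of $\mathbb R^S$. No nonzero vector is orthogonal to it, so it has dimension $S$.

Choose $f_1,\dots,f_H\in\mathcal F$ and $\omega\in(0,1]$ such that, under $f_h$, the expert's stage-$h$ action beats every other action by at least $\omega$ in every state. Put $\kappa=\omega/8$ and $r^\circ_h=\kappa^{h-1}f_h\in\mathcal F$. In any model, $|V^E_{h+1}(r^\circ)|\le2\kappa^h$. Hence every non-expert triple satisfies
$$A^E(z;r^\circ)\le-\kappa^{h-1}\omega+4\kappa^h\le-\omega_0,\qquad\omega_0:=\kappa^{H-1}\omega/2 .$$

Let $\max_z\|p_z-p'_z\|_1\le\chi$. By backward induction, the advantages of a reward bounded by $1$ differ by at most $2H^2\chi$ between $p$ and $p'$. If $r\in\mathcal R_{\mathcal F}$ under $p$ and $t=\min\{1,2H^2\chi/\omega_0\}$, then $(1-t)r+tr^\circ\in\mathcal R_{\mathcal F}$ under $p'$. By symmetry, the two sets are at Hausdorff distance at most $4H^2\chi/\omega_0$. The feasible set of the empirical model therefore learns $\mathcal R_{\mathcal F}$.

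**Step 3: All Other Classes.** Let $\alpha$ witness that $\mathcal F$ is not universal. The convex set of vectors $(f(s,\alpha(s))-f(s,a))_{s,\,a\ne\alpha(s)}$, for $f\in\mathcal F$, misses the open positive orthant. By separation, there is a nonzero $\lambda\ge0$ with
$$\sum_{s,\,a\ne\alpha(s)}\lambda(s,a)\,[f(s,a)-f(s,\alpha(s))]\ge0\qquad\text{for all }f\in\mathcal F.\tag{1}$$
Fix a pair $(\bar s,\bar a)$ with $\lambda(\bar s,\bar a)>0$. Since $\mathcal F$ is not myopic, there are $\bar f\in\mathcal F$ and states $s_+,s_-$ such that
$$\omega_1:=\max_a\bar f(s_+,a)-\max_a\bar f(s_-,a)>0.$$

The expert plays $\alpha$ at stage 1 and is greedy for $\bar f$ afterwards. In the model $p^t$, the triple $(\bar s,\bar a,1)$ moves to $s_+$ with probability $t$ and to $s_-$ otherwise. Every other triple moves to $s_-$. The reward $\bar r$ that equals $\bar f$ at stage 2 and $0$ elsewhere belongs to $\mathcal R_{\mathcal F}$ under $p^0$.

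Now let $t>0$ and let $r\in\mathcal R_{\mathcal F}$ under $p^t$. Summing the stage-1 advantages with weights $\lambda$ and using (1) gives
$$0\ge\lambda(\bar s,\bar a)\,t\,\big[r_2(s_+,\pi^E_2(s_+))-r_2(s_-,\pi_2^E(s_-))\big].$$
For $\bar r$ the bracket equals $\omega_1$, so $\|r-\bar r\|_\infty\ge\omega_1/2$. The two feasible sets are thus at distance at least $\omega_1/2$ for every $t>0$.

Suppose an algorithm achieves $\epsilon<\omega_1/4$ with $\delta=1/3$. For some $n$, under $p^0$ it stops within $n$ samples and is correct with probability at least $0.6$. Take $t=1/(10n)$. By coupling, the same event has probability at least $1/2$ under $p^t$, where it is a failure. This is a contradiction. ∎

**Remark A.1.** In Step 3, consider the convex criterion $c(r)=\|r-\bar r\|_\infty/2$. Under $p^0$, a near-optimal output is close to $\bar r$. Under $p^t$, such an output is far from $\mathcal R_{\mathcal F}$. For small $\epsilon$ and $\zeta$, the same coupling shows that Definition 4.1 cannot require closeness to $\mathcal C\cap\mathcal R$.

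**Pro of of Proposition 3.2.** The initial state moves to each of two absorbing states $s_\pm$ with probability $1/2$, under every action. All other states are unreachable, and in the first model they move to $s_-$. The second model differs only at one non-expert triple of an unreachable state at stage 1, which moves to $s_+$. The expert is deterministic and the same in both models.

Let $r$ equal $\pm1$ at $s_\pm$ and $0$ elsewhere. It is feasible in the first model. Every $r'$ feasible in the second has $V_2^E(s_+;r')-V_2^E(s_-;r')\le2$, while this difference is $2(H-1)$ for $r$. Hence
$$\sum_{h=2}^H\mathbb E_{\pi^E}|r_h-r'_h|\ge H-2,$$
and so $d^{\mathrm F}(r,r')\ge(H-2)/(H-1)\ge1/2$. ∎

### A.2 Proofs of Section 5

**Proof of Theorem 5.1.**

**Step 1: Instances Construction.** Fix an integer $1\le k\le S/4$. There are $2k$ absorbing states $(j,\pm)$, for $j\le k$, and $S-2k$ decision states. The expert always plays $a_0$. Let $H'=\lceil H/2\rceil$. Let $\mathcal I$ be the set of non-expert triples at decision states with $h\le H-H'$. Then $|\mathcal I|\ge(S/2)(A/2)(H/3)$.

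A model is specified by vectors $\mu_z\in[-1/4,1/4]^k$, for $z\in\mathcal I$, through
$$p_z(j,\pm)=\frac1{2k}\Big(1\pm\frac{2\mu_{z,j}}{H'}\Big).$$
Every other triple at a decision state moves uniformly to the absorbing states.

**Step 2: Feasibility Computation.** For $z=(s,a,h)\in\mathcal I$,
$$A^E(z;r)=r(z)-r_h(s,a_0)+\frac1{kH'}\sum_j\mu_{z,j}\big[V^E_{h+1}((j,+);r)-V^E_{h+1}((j,-);r)\big].$$
Thus $|A^E(z;r)|\le3\|r\|_\infty$. By linearity,
$$\operatorname{dist}(r,\mathcal R)\le2\epsilon\quad\Longrightarrow\quad A^E(z;r)\le6\epsilon\ \text{ for all }z\in\mathcal I.\tag{2}$$

For $u\in[-1,1]^k$ and $q\in[-1,1]^{\mathcal I}$, define the reward $r[u,q]$ as follows:

- action $a_0$ at $(j,\pm)$ earns $\pm u_j/2$ during the last $H'$ stages;
- all other expert triples earn $0$;
- each $z\in\mathcal I$ earns $q_z$;
- all remaining triples earn $-1$.

The remaining triples have advantage at most $-1/2$, and
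$$A^E(z;r[u,q])=q_z+\langle\mu_z,u\rangle/k\qquad\text{for }z\in\mathcal I.\tag{3}$$

**Step 3: Checking.** Take $k=1$, and write $\Delta_z$ for the given profile. Let $r^0=r[1,-\Delta]$ and $c(tr^0)=1-t$. The class contains $0$, which is feasible in every model. In the base model $\mu=0$, the reward $r^0$ is feasible with the required gaps, so a correct output has $t\ge1/2$.

For $z\in\mathcal I$, form an alternative model by changing $\mu_z$ to $\Delta_z+16\epsilon\le1/4$. By (3), $A^E(z;tr^0)=16t\epsilon$ there. By (2), a correct output has $t<1/2$.

The KL divergence from the base model to the alternative, for one sample at $z$, is $-\frac12\log(1-\vartheta_z^2)\le\vartheta_z^2$. Here $\vartheta_z=2\mu_z/H'$ is at most $1/2$ and at most $64(\Delta_z+\epsilon)/H$.

The Bretagnolle–Huber inequality states that $P(F)+Q(F^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $F$ (Lattimore and Szepesvári, 2020, Theorem 14.2). With the chain rule, it gives $2\delta\ge\frac12\exp(-\vartheta_z^2\,\mathbb E[\tau_z])$, where the expectation is in the base model. Therefore
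$$\mathbb E[\tau]\ge\frac{\log(1/\delta)}{2\cdot64^2}\sum_{z\in\mathcal I}\frac{H^2}{(\Delta_z+\epsilon)^2}.$$
Each term of this sum is at least $48H^2$. The other non-expert triples contribute at most $4H^2\cdot SAH\le48H^2|\mathcal I|$ to the sum in (a). This proves (a).

**Step 4: Hidden Signs.** For (b) and (c), take $k=\lfloor S/4\rfloor$ and $\mu_z=-12\epsilon\sigma_z$, where the $\sigma_z$ are independent and uniform on $\{-1,1\}^k$. Let $r^{z,u}=r[u,q]$, with $q$ equal to $12\epsilon$ at $z$ and $-1$ elsewhere. By (2) and (3),
$$r^{z,\sigma_z}\in\mathcal R,\qquad\text{and}\qquad\operatorname{dist}(r^{z,u},\mathcal R)\le2\epsilon\ \Longrightarrow\ \langle\sigma_z,u\rangle\ge k/2.\tag{4}$$
If $u\in[-1,1]^k$ is independent of $\sigma_z$, Hoeffding's inequality gives
$$\mathbb P(\langle\sigma_z,u\rangle\ge k/2)\le e^{-k/8}.\tag{5}$$

Generate the samples of every triple in advance. Put $\vartheta=24\epsilon/H'$ and $n=\lfloor k/(32\vartheta^2)\rfloor$. Let $L_\sigma$ be the likelihood ratio of the first $n$ samples at $z$, given $\sigma_z=\sigma$, with respect to $n$ uniform samples. Writing $\mathbb E_0$ for expectation under uniform samples,
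$$\mathbb E_0[L_\sigma^2]=(1+\vartheta^2)^n\le e^{k/32}.\tag{6}$$

In both cases we will show that $\mathbb P(\tau_z>n)\ge3/4$ for every $z\in\mathcal I$, under one distribution on instances. Summing over $z$ then gives
$$\mathbb E[\tau]\ge\tfrac34|\mathcal I|(n+1)=\Omega(H^3S^2A/\epsilon^2),$$
and some instance attains this average.

**Step 5: Postponed Selection.** After sampling, reveal the convex class $\{r^{z,u}:u\in[-1,1]^k\}$ with a constant criterion. The law of $\tau_z$ does not depend on which class is revealed. By (4), the output satisfies $\langle\sigma_z,u\rangle\ge k/2$ with probability at least $15/16$.

Let $F$ be the event that this happens and that $\tau_z\le n$. Among the samples at $z$, it depends only on the first $n$. If these are replaced by uniform samples, the output on $\{\tau_z\le n\}$ is independent of $\sigma_z$. The probability of $F$ is then at most $e^{-k/8}$, by (5). Cauchy–Schwarz and (6) give
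$$\mathbb P(F)\le(e^{k/32}e^{-k/8})^{1/2}\le1/8$$
for large $C$. Hence $\mathbb P(\tau_z>n)\ge3/4$.

**Step 6: Non-Convex Selection.** Let $W$ be a list of $M=\lceil e^{k/16}\rceil$ independent uniform sign vectors, independent of the $\sigma_z$. Give the algorithm the class
$$\{0\}\cup\{r^{z,u}:z\in\mathcal I,\ u\in W\},$$
with $c(0)=1$ and $c=0$ elsewhere.

By (4) and (5), some nonzero member is within $2\epsilon$ of $\mathcal R$ with probability at most $SAH\cdot Me^{-k/8}$. This is at most $1/16$ when $S\ge C\log(AH)$. So the algorithm outputs $0$ with probability at least $7/8$.

Fix $z$, and consider a second experiment in which $\sigma_z$ is instead a uniformly chosen entry of $W$. The optimal value is now $0$, so the algorithm outputs the zero reward with probability at most $1/16$.

Compare the joint laws of $W$ and the first $n$ samples at $z$ in the two experiments. Their total variation distance is
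$$\frac12\,\mathbb E_W\mathbb E_0\Big|\frac1M\sum_{u\in W}L_u-\mathbb E_\sigma L_\sigma\Big|\le\frac12\sqrt{\frac{e^{k/32}}M}\le\frac1{16}.$$
Here we used Cauchy–Schwarz, the independence of the entries of $W$, and (6). All other samples are independent of these variables and have the same law in both experiments.

In the first experiment, the event that the output is $0$ and $\tau_z\le n$ therefore has probability at most $1/8$. Hence $\mathbb P(\tau_z>n)\ge3/4$. ∎

### A.3 Proofs of Section 6

**Lemma A.2.** *Algorithm 1 makes $O(N\log^5(N/\delta))$ draws in expectation. It returns a point with $\max_ig_i>0$ with probability at most $\delta$. If $\operatorname{cost}(x^*)\le N$ for some $x^*\in\mathcal X$, it aborts with probability at most $1/2$.*

**Proof.** The parameters satisfy $D/\gamma^2\le4N$, $J=O(\log N)$ and $\Lambda=O(\log(N/\delta))$. At all times $\gamma\le y_i\le1$ and $w_i>0$. The sampling probabilities are at most $4\Lambda N/T\le1$. Call a round *executed* if it passes the abort test.

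**Step 1: Number of Draws.** An executed round has $\sum_iy_i^{-2}\le B$, so it makes at most $1+\Lambda B/T$ draws in expectation. The total is at most $J(T+\Lambda B)=O(J^3\Lambda^2N)$.

**Step 2: Accuracy of the Monitors.** Fix a constraint $i$. A *phase* is a maximal run of rounds between resets of $w_i$. The tolerance has a constant value $y$ during a phase. There are at most $J+\log_2(1/\gamma)\le2J$ phases.

When the weight is updated, it is multiplied by $1+X$, where
$$X=y(\widehat g_i(x_t)+y)/8\in[-y/8,\,y/4].$$
On this interval $X^2/(1+X)\le y^2/16$. Hence
$$\frac1{1+X}=1-X+\frac{X^2}{1+X}\le1-\frac y8\Big(\widehat g_i(x_t)+\frac y2\Big).$$
The update occurs with probability $\Lambda/(Ty^2)$. So, given the past, the ratio of the old weight to the updated weight has expectation at most
$$\exp\Big(-\frac{\Lambda}{8Ty}\Big(g_i(x_t)+\frac y2\Big)\Big).$$
It follows that, along a phase,
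$$\frac{w_{\rm start}}{w_{\rm current}}\exp\Big(\frac\Lambda{8Ty}\sum_t\Big(g_i(x_t)+\frac y2\Big)\Big)$$
is a nonnegative supermartingale starting at $1$.

Apply the maximal inequality from the start of each phase, and take a union bound. With probability at least $1-\delta$, this quantity is at most $2mJ/\delta$ at the end of every phase of every constraint.

We have $w_{\rm start}\ge1/J$. The final weight, before its reset, is at most $2B$, because the last round of the phase was executed. By the choice of $\Lambda$, on the above event every phase satisfies
$$\sum_{t\in\text{phase}}\Big(g_i(x_t)+\frac y2\Big)\le\frac{8Ty}\Lambda\log\frac{4mJ^2B}\delta\le\frac{Ty}{16}.\tag{7}$$

**Step 3: Feasibility of the Output.** Assume (7), and suppose there is no abort. Let $y^{(j)}$ be the value of $y_i$ at the start of epoch $j$, and let $y^{(J+1)}$ be its final value. We claim that
$$g_i(\bar x_j)\le\tfrac12\big(y^{(j)}-\tfrac32y^{(j+1)}\big).\tag{8}$$
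There are two cases, both using the convexity of $g_i$.

- If $y_i$ is not halved in epoch $j$, the epoch is a single phase. Then (7) gives $g_i(\bar x_j)\le-\frac7{16}y^{(j)}$, while the right side of (8) is $-\frac14y^{(j)}$.
- Otherwise, the tolerances of the phases in the epoch sum to at most $2y^{(j)}$. Then (7) gives $g_i(\bar x_j)\le\frac18y^{(j)}$. The right side of (8) is at least $\frac18y^{(j)}$, because $y^{(j+1)}\le y^{(j)}/2$.

Multiply (8) by $(3/2)^j$ and sum over $j$. The right side telescopes:
$$\sum_{j=1}^J(3/2)^jg_i(\bar x_j)\le\tfrac34\big(1-(3/2)^Jy^{(J+1)}\big)\le\tfrac34\big(1-(3/2)^J\gamma\big)\le0 .$$
By convexity, the output satisfies constraint $i$.

**Step 4: Regret within an Epoch.** Define
$$f_t(x)=\sum_i\lambda_{t,i}b_i(x)+\langle G_t,v(x)\rangle,\qquad F_t(x)=\frac{\|v(x)\|_2^2}{2\eta}+\sum_{l\le t}f_l(x).$$
The point $x_t$ minimizes $F_t-\langle G_t,v\rangle$, which is a convex function plus $\|v\|_2^2/(2\eta)$. So, for every $x\in\mathcal X$,
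$$F_t(x)\ge F_t(x_t)+\langle G_t,v(x)-v(x_t)\rangle+\frac{\|v(x)-v(x_t)\|_2^2}{2\eta}\ge F_t(x_t)-\frac\eta2\|G_t\|_2^2 .$$
Also $F_t(x_t)\ge\min F_{t-1}+f_t(x_t)$ and $\min F_0\ge0$. In executed rounds, $\|G_t\|_2\le\|\lambda_t\|_1\le B/\gamma$. Summing over the executed rounds of the epoch yields
$$\sum_t\big(f_t(x_t)-f_t(x^*)\big)\le\frac D{2\eta}+\frac{\eta TB^2}{2\gamma^2}=\frac B\gamma\sqrt{DT}\le2B\sqrt{NT}.\tag{9}$$
The past determines $x_t$, $\lambda_t$, and whether round $t$ is executed. Given the past, the $t$-th summand has expectation $\sum_i\lambda_{t,i}(g_i(x_t)-g_i(x^*))$.

**Step 5: Probability of Aborting.** We track $\Phi$, frozen at its current value if the algorithm aborts. Before the first epoch, take $w_i=0$, so that $\Phi=m\le B/32$. The potential changes in three ways.

- The reset at the start of an epoch multiplies $\Phi$ by at most $1+1/J$.
- A halving does not increase $\Phi$. In terms of the old tolerance $y$, the term $w_i+y_i^{-2}$ is at least $9y^{-2}$ before it and at most $8y^{-2}$ after it.
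- The multiplicative updates of an executed round change $\Phi$, in conditional expectation, by
$$\frac\Lambda{8T}\sum_i\lambda_{t,i}\big(g_i(x_t)+y_i\big).\tag{10}$$

Since $\operatorname{cost}(x^*)\le N$, every $i$ has $|g_i(x^*)|\ge\sqrt{D/N}\ge\gamma$. If $y_i>|g_i(x^*)|$, then $y_i>\gamma$, and the halving rule ensures $w_i<8y_i^{-2}$ at the start of the round. Therefore
$$\sum_i\lambda_{t,i}\big(g_i(x^*)+y_i\big)\le\sum_{i:\,y_i>|g_i(x^*)|}w_i\le8\sum_ig_i(x^*)^{-2}\le8N.\tag{11}$$

By (9), (10) and (11), the rounds of one epoch increase $\mathbb E[\Phi]$ by at most
$$\frac\Lambda{8T}\big(2B\sqrt{NT}+8NT\big)\le\frac B{16J}+\frac B{32J}=\frac{3B}{32J}.$$
After $J$ epochs,
$$\mathbb E[\Phi]\le\Big(1+\frac1J\Big)^J\Big(\frac B{32}+\frac{3B}{32}\Big)\le\frac{eB}8<\frac B2 .$$
An abort leaves $\Phi>B$, so Markov's inequality completes the proof. ∎

**Proof of Theorem 6.3.** If $N<m+D$, return nothing. Otherwise, let $K=1+\lceil\log_2(1/\zeta)\rceil$ and $R=\lceil\log_2(2K/\delta)\rceil$.

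To *test* a level $\ell$, run Algorithm 1 up to $R$ times on $\{x\in\mathcal X:c(x)\le\ell\}$, with fresh draws and confidence parameter $\delta/(2KR)$. The test succeeds if a run returns a point. It fails if all runs abort or if the set is empty.

Test level $1$, and return nothing if the test fails. Otherwise, perform $K-1$ bisection steps on $[0,1]$. Lower the upper end after a success, and raise the lower end after a failure. Return the point from the last successful test.

By Lemma A.2 and a union bound, two facts hold with probability at least $1-\delta$. Every returned point satisfies all the constraints. Every tested level whose sublevel set contains a point of cost at most $N$ succeeds. Hence, if $\operatorname{cost}(x)\le N$, the lower end never exceeds $c(x)$. The final upper end, and so $c(\widehat x)$, is at most $c(x)+\zeta$. ∎

**Proof of Theorem 6.1.** For an explanation $x=(r,V,\beta)$ and $z=(s,a,h)$, define the residual
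$$e_z(x)=r(z)+p_zV-V_h(s).$$
Apply Theorem 6.3 to $\mathcal X=\mathcal C$ with the constraints
$$\frac{e_z(x)+\beta(z)-\epsilon}{6H}\le0\quad(z\in\mathcal Z),\qquad\frac{-e_z(x)-\epsilon}{6H}\le0\quad(z\in\mathcal E).\tag{12}$$
Take $v(x)=V/(6H)$ and $D=SH$. One sample $s'\sim p_z$ provides a draw: $\xi$ is plus or minus the indicator of the coordinate $(s',h+1)$, or $0$ if $h=H$. All other terms are known and affine. The sampled constraints lie in $[-1,1]$, since $4H+2\le6H$.

*Validity.* Suppose $x$ satisfies (12). Define $r'=r-e_z(x)$ on $\mathcal E$ and $r'=r-\epsilon$ elsewhere. Then $\|r'-r\|_\infty\le\epsilon$. On $\mathcal E$ we have $r'(z)+p_zV=V_h(s)$, so $V^E(r')=V$ by backward induction. The advantage of $r'$ is $0$ on $\mathcal E$, and equals $e_z(x)-\epsilon\le-\beta(z)$ elsewhere. Thus $x$ is $\epsilon$-valid.

*Cost.* Suppose $x$ is valid. The slacks in (12) are $(\Delta(z)+\epsilon)/(6H)$ and $\epsilon/(6H)$, respectively. Since $\Delta=0$ on $\mathcal E$ and $|\mathcal E|\ge SH$,
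$$\operatorname{cost}(x)\le36\,\Gamma_\epsilon(x)+\frac{36H^2(|\mathcal E|+SH)}{\epsilon^2}\le108\,\Gamma_\epsilon(x).$$
Theorem 6.3 with budget $108N$ proves statements 1 and 2. Taking $N=H^3SA/\epsilon^2$ gives the worst-case PAC bound.

*Unknown $\Gamma^*$.* For constant $c$, use budgets $2^j$ and confidence parameters $\delta4^{-j}$, for $j=1,2,\dots$, until an explanation is returned. The failure probabilities sum to less than $\delta$. A run with $2^j\ge\Gamma^*$ returns nothing with probability at most $4^{-j}$. The expected costs of the later runs are therefore summable, and the total is $\widetilde O(\Gamma^*)$. ∎

**Proof of Theorem 6.2.** For $z=(s,a,h)$, simulate two trajectories from $(s,h)$. The first starts with $a$ and then follows the expert, and the second follows the expert throughout. This uses at most $2H$ samples. Let $\Psi_z$ be the difference of their feature sums. Then $\|\Psi_z\|_2\le2H$ and $\langle\theta,\mathbb E\Psi_z\rangle=A^E(z;r_\theta)$.

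Apply Theorem 6.3 with $v(\theta)=\theta$, $D=d$ and
$$\widehat g_z(\theta)=\frac{\langle\theta,\Psi_z\rangle-\epsilon}{3H}\in[-1,1].$$
A feasible $r_\theta$ has slack $(\Delta(z)+\epsilon)/(3H)$ at $z$.

For (a), use all $z\notin\mathcal E$ and budget $9N/H$. Expert triples need no constraint, because the advantage of a deterministic expert vanishes on them.

For (b), use
$$m=O\big(\rho^{-1}(d\log(2/\rho)+\log(2/\delta))\big)$$
independent triples drawn from $\nu$, with budget $9H^2(m+d)/\epsilon^2$ and confidence parameter $\delta/2$. Every feasible $\theta$ has cost within this budget, which gives the bound on $c(\widehat\theta)$.

The sets $\{z:\langle\theta,\mathbb E\Psi_z\rangle>\epsilon\}$ form a class of VC dimension at most $d+1$. For such a class, with probability at least $1-\delta/2$, a sample of size $m$ meets every set of $\nu$-measure greater than $\rho$ (Blumer et al., 1989). The set defined by $\widehat\theta$ contains no sampled triple, so its measure is at most $\rho$. ∎
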